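\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\Bf{\mathfrak B}
\def\Xc{\mathcal X}
\def\Ec{\mathcal E}
\def\bl{\underline\beta}
\def\bu{\overline\beta}

\title{Screening banks with a large pool of loans:\\ the asymptotically optimal menu of monitoring contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve, to leading order in the number of loans, the securitisation problem with moral hazard and adverse selection of Hern\'andez Santib\'a\~nez, Possama\"i and Zhou. The bank's private benefit from shirking may have any distribution with compact support in $(0,\infty)$. We assume that the bank is strictly impatient, that default risk is a Lipschitz non-decreasing function of the fraction of defaulted loans, and that reservation utilities are negligible. The problem then reduces to a static, concave and non-local variational problem. Its solution gives the exact leading term of the investor's loss. Among the types for which monitoring is efficient, it also gives the limiting paths of expected pay and shirking in every asymptotically optimal sequence of menus. These types are never bunched, whatever the distribution, and the constraints that keep worse types from imitating them bind globally. The optimum is attained by explicit menus which are exactly incentive compatible in finite pools.
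\end{abstract}

\section{Introduction}

The classical theory of screening, as developed by Mussa and Rosen \cite{MR} and Baron and Myerson \cite{BM}, reduces the Principal's problem to a variational problem by using local truth-telling constraints. This reduction usually breaks down under moral hazard, because an Agent who lies about her type can also change her action. With limited liability and a single period, Gottlieb and Moreira \cite{GM} show that under a separability condition the Principal does not screen at all. In continuous time, after the early work of Sung \cite{Sung}, the general method is due to Cvitani\'c, Wan and Yang \cite{CWY}. It adds to the Agent's continuation value the \emph{temptation value} of the other type, and leads to a control problem on the \emph{credible set} of attainable pairs. Alvarez, Ekren and Huang \cite{AEH} recently developed this approach through stochastic targets, again for two types. Each further type adds a state variable. Menus have also been constructed in models of a different kind, by Gershkov and Perry \cite{GP} for sequences of tasks and by Tian, Zhang, Sun and Duenyas \cite{TZSD} for Poisson arrivals.

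\medskip
Our starting point is the paper of Hern\'andez Santib\'a\~nez, Possama\"i and Zhou \cite{HPZ}, which adds adverse selection to the model of Pag\`es \cite{Pages} and Pag\`es and Possama\"i \cite{PP}. An investor pays an impatient bank to monitor $I$ loans, and does not know how much she gains from neglecting them. For two types, \cite{HPZ} computes the credible set and writes a recursive system of two-dimensional variational inequalities for the investor's value. The system is not solved in the interior of the credible set. It thus remains open what adverse selection costs, which banks should be allowed to shirk, and how much of each bank's pay should be deferred.

\medskip
We answer these questions for large pools, under Assumption \ref{ass} below, for any compactly supported distribution $F$ of the private benefit $\beta>0$. Let $m$ be the revenue lost by the investor when one loan is neglected for one unit of time. If reservation utilities are $o(\sqrt{I\log I})$, his shortfall from the first best is $(\Lambda+o(1))\sqrt{I\log I}$, where
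\begin{equation}\label{eq:intro}
\Lambda=m\Phi(g_0)-\max_x\int_{\{\beta<m\}}\int_\beta^m\Phi\big(x(v)-x(\beta)\big)\,\d v\,F(\d\beta).
\end{equation}
The constant $g_0$ and the concave function $\Phi$ are explicit, and $x$ ranges over non-decreasing functions with values in $[0,g_0]$ (Theorem \ref{th:value}). The maximiser is the amount of shirking granted to each type. For types $\beta<m$, it determines the limiting time profiles of expected pay and shirking in every asymptotically optimal sequence of menus (Theorem \ref{th:shape}).

The solution differs from the classical one in two ways. Types below $m$ are separated for every $F$, so there is no ironing, and all of them but the best are made to shirk. Moreover, each type's contract is constrained by all the worse types below $m$, each of them at a different date. We solve \eqref{eq:intro} explicitly for the two types of \cite{HPZ}. For a uniform distribution with upper endpoint $m$ and no contagion, the solution is an equilibrium measure from potential theory.

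\medskip
The proof has two parts. A change of measure shows that, under any nearly efficient contract, a bank can at any date secure a fixed amount of shirking by forgoing all further pay. This yields a lower bound on all temptation values at once. We then build contracts from tokens, redeemable in cash or in shirking, which match these bounds simultaneously. Several ingredients are inherited. Reserve accounts with stochastic liquidation come from \cite{BMRV,Pages,PP}, and shirking as a reward from Zhu \cite{Zhu}. Statistical arguments for long agency relationships go back to Radner \cite{Radner}; see Sugaya and Wolitzky \cite{SW} for rates of convergence without private types. Our limiting constraints resemble the enforcement constraints of Albuquerque and Hopenhayn \cite{AH}, and the cost of deferring information rents is studied by Krasikov, Lamba and Mettral \cite{KLM}.

\medskip
Section \ref{sec:model} sets up the model. Section \ref{sec:lower} bounds the investor's loss from below, and Section \ref{sec:token} constructs the contracts. Section \ref{sec:opt} contains the main theorems and examples, and Section \ref{sec:ext} treats large reservation utilities. The proofs are collected in the Appendix.

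\medskip
\noindent{\bf Notations:} We write $a:=\sqrt{I\log I}$, $\kappa:=1/\log I$ and $j_\star:=\lceil I^{3/4}\rceil$. Limits are taken as $I\to\infty$. The letter $C$ denotes constants independent of $I$, which may change from line to line.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

A bank (she) services $I$ loans, each of which pays $\mu$ per unit of time to an investor (he) until it defaults. Let $N$ count the defaults, let $J:=I-N$, and let $\tau^I$ be the time of the last default. A \emph{strategy} is a predictable process $k$, where $k_t\in\{0,\dots,J_{t-}\}$ is the number of unmonitored loans. Under the associated probability $\P^k$, the intensity of $N$ is
\[
\lambda^k_t:=\alpha_{J_{t-}}(J_{t-}+\varepsilon k_t).
\]
The measure $\P^k$ is obtained from $\P^0$ by Girsanov's theorem, and its density is at most $(1+\varepsilon)^I$.

The bank discounts at rate $r$, and the investor does not discount. In \cite{HPZ} she values a unit of money at $\rho$ and a unit of shirking at $B$. We measure her utility in money, so that her type is $\beta:=B/\rho$. It is private information, with distribution $F$.

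\begin{Assumption}\label{ass}
$(i)$ The numbers $r,\mu,\varepsilon>0$ and the distribution $F$ do not depend on $I$. The support $\Bf$ of $F$ is a compact subset of $(0,\infty)$, with minimum $\bl$ and maximum $\bu$.

$(ii)$ We have $\alpha_j=\alpha(j/I)$ for a Lipschitz non-increasing function $\alpha:[0,1]\to(0,\infty)$.
\end{Assumption}

This assumption holds throughout. The monotonicity of $\alpha$ is the contagion assumption of \cite{HPZ}.

\subsection{Contracts}

A \emph{contract} $\Psi=(D,\tau)$ consists of a stopping time $\tau\le\tau^I$, at which the pool is liquidated, and an adapted, right-continuous, non-decreasing payment process $D$ with $D_{0-}=0$ and $\E^0\int_{[0,\tau]}\e^{-rs}\d D_s<\infty$. The filtration may carry public randomisation. A bank of type $\beta$ obtains
\[
u_\beta(\Psi,k):=\E^k\bigg[\int_{[0,\tau]}\e^{-rs}(\d D_s+\beta k_s\d s)\bigg].
\]
We call a contract \emph{standard} if it is admissible in the sense of \cite{HPZ}. That is, liquidation occurs only at defaults, the probability $\theta_t$ of maintaining the pool and the process $D$ are predictable, and $\E^0[\e^{c\tau}(\int_{[0,\tau]}\e^{-rs}\d D_s)^2]<\infty$ for some $c>0$. Our lower bounds hold for all contracts, and our constructions use standard ones. The theorems therefore hold for either class.

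\subsection{The investor's problem}

A \emph{menu} is a family $(\Psi^\beta,k^\beta)_{\beta\in\Bf}$ such that
\begin{equation}\label{eq:IC}
u_\beta(\Psi^\beta,k^\beta)\ge u_\beta(\Psi^{\beta'},k)\quad\text{for all }\beta,\beta'\in\Bf\text{ and all }k.
\end{equation}
The expectations attached to a menu are required to be Borel in $\beta$. Given reservation utilities $R_I(\beta)$, the investor's value is
\[
V_I:=\sup\int\E^{k^\beta}\bigg[\int_0^{\tau^\beta}\mu J_s\d s-D^\beta_{\tau^\beta}\bigg]F(\d\beta),
\]
the supremum being over menus with $u_\beta(\Psi^\beta,k^\beta)\ge R_I(\beta)$ for all $\beta\in\Bf$. For two types this is the screening problem of \cite{HPZ}.

Set $m:=\mu\varepsilon$ and $V^{\rm FB}_I:=\mu\sum_{j\le I}1/\alpha_j$. Since $J_{t-}=\lambda^k_t/\alpha_{J_{t-}}-\varepsilon k_t$, the investor's payoff from $(\Psi,k)$ is $V_I^{\rm FB}-L(\Psi,k)$, where
\begin{equation}\label{eq:loss}
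L(\Psi,k):=\E^k\bigg[D_\tau+m\int_0^\tau k_s\d s+\mu\sum_{j=1}^{J_\tau}\frac1{\alpha_j}\bigg].
\end{equation}
The three terms are the costs of pay, shirking and liquidation. We say that monitoring is efficient for type $\beta$ if $\beta<m$. For a menu we write $L(\beta):=L(\Psi^\beta,k^\beta)$.

\section{Temptation values in a large pool}\label{sec:lower}

\subsection{Undetectable shirking}

Let $n$ solve $n'=-\alpha(n)n$ with $n(0)=1$. This is the limiting fraction of performing loans in a monitored pool. Define
\[
q(y):=\frac{y}{\varepsilon^2\alpha(y)},\qquad g(t):=\bigg(\int_t^\infty\e^{-2rs}q(n(s))\,\d s\bigg)^{1/2},\qquad g_0:=g(0).
\]
The function $g$ decreases strictly to $g(\infty):=0$. Since $q\circ n$ is decreasing and $n(t)\le\e^{-\alpha(1)t}$, the function $\e^{rt}g(t)$ is decreasing and integrable.

\begin{Proposition}\label{pr:dev}
Fix $C_0>0$. There is a sequence $\epsilon_I\to0$ of positive numbers such that $g_I:=(g-\epsilon_I)^+$ has the following property. If a contract and a strategy $k$ satisfy
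\begin{equation}\label{eq:eff}
\E^k\bigg[\int_0^\tau k_s\d s+J_\tau\bigg]\le C_0a,
\end{equation}
then for every $t\ge0$ there is a strategy $\tilde k$, equal to $k$ on $[0,t]$, with
$\E^{\tilde k}\int_{t\wedge\tau}^\tau\e^{-rs}\tilde k_s\d s\ge a\,g_I(t)$.
\end{Proposition}

Rewards of discounted size $ag(t)$ must therefore still be withheld at time $t$. Their cost to the investor is measured by
\[
\Phi(y):=y+r\int_0^\infty\e^{rt}\big(y\wedge g(t)\big)\d t,\quad y\ge0.
\]
We have $\Phi'(g(t))=\e^{rt}$, and $\Phi'=1$ on $[g_0,\infty)$. Hence $\Phi$ is concave, strictly so on $[0,g_0]$, and
\begin{equation}\label{eq:Phi}
\Phi(0)=0,\qquad\Phi'(0+)=\infty,\qquad y\Phi'(y)\le y\vee g_0.
\end{equation}

\subsection{Lower bound on the loss}

Fix a menu. For $t\in[0,\infty]$, define the normalised expected discounted pay and shirking
\[
P_\beta(t):=\frac1a\E^{k^\beta}\int_{[0,t\wedge\tau^\beta]}\e^{-rs}\d D^\beta_s,\qquad
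S_\beta(t):=\frac1a\E^{k^\beta}\int_0^{t\wedge\tau^\beta}\e^{-rs}k^\beta_s\d s.
\]
For every $v>0$, whether or not it lies in $\Bf$, let $W(v):=a^{-1}\sup_{\beta,k}u_v(\Psi^\beta,k)$. This is a supremum of affine functions with non-negative coefficients, and it is finite on $\Bf$. Hence $W$ is finite, convex and non-decreasing, and $W(v)/v$ is non-increasing. By \eqref{eq:IC}, $S_\beta(\infty)$ is a subgradient of $W$ at $\beta$. Choose subgradients $w(v)$, $v>0$, with $w(\beta)=S_\beta(\infty)$ on $\Bf$.

\begin{Lemma}\label{le:env}
Let $\beta\in\Bf$, $b\ge\beta$ and $Q_b:=P_\beta+bS_\beta$. Then
\begin{equation}\label{eq:Qinf}
Q_b(\infty)=W(b)-\int_\beta^b\big(w(v)-w(\beta)\big)\d v.
\end{equation}
If $(\Psi^\beta,k^\beta)$ satisfies \eqref{eq:eff}, then for all $t\ge0$
\begin{align}
Q_b(t)&\le W(b)-bg_I(t)-\int_\beta^b\big(w(v)-S_\beta(t)-g_I(t)\big)^+\d v,\label{eq:Qt}\\
Q_b(\infty)-Q_b(t)&\ge bg_I(t)-\int_\beta^b\big(w(v)-w(\beta)\big)\wedge g(t)\,\d v.\label{eq:Qtail}
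\end{align}
\end{Lemma}

Let $\Xc$ be the set of non-decreasing functions $x:(0,\infty)\to[0,g_0]$ equal to $g_0$ on $[m,\infty)$. Define
\[
\ell_x(\beta):=m\Phi(g_0)-\int_{\beta\wedge m}^m\Phi\big(x(v)-x(\beta)\big)\d v,\qquad
\Lambda:=\min_{x\in\Xc}\int\ell_x\,\d F.
\]
The minimum exists by Helly's theorem and bounded convergence.

\begin{Proposition}\label{pr:lower}
Given a menu, put $z_I:=g_0\vee(W(m)/m)$. Put $x_I:=g_0w/z_I$ on $(0,m)$ and $x_I:=g_0$ on $[m,\infty)$. Then $x_I\in\Xc$ and, uniformly over menus and $\beta\in\Bf$,
\[
L(\beta)/a\ge\ell_{x_I}(\beta)+\big(1\wedge\beta(z_I-g_0)\big){\bf 1}_{\{\beta<m\}}-o(1).
\]
\end{Proposition}

\section{Token contracts}\label{sec:token}

\subsection{Description}

The bank starts with a stack of tokens held in reserve. Some are redeemable in cash. The others, called \emph{vouchers}, are redeemable in shirking. Defaults shrink all the tokens in the reserve in the same proportion. Tokens are released from the top of the stack when the reserve exceeds a barrier.

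Fix $\eta\in(0,1)$ and $z\ge g_0+\eta$. A token contract is specified by $u_0\in[\eta,z]$ and a bounded Borel function $\pi:(0,u_0]\to(0,\infty)$. Tokens carry labels $u\in(0,z]$. Those in $(0,u_0]$ are cash tokens with price $\pi(u)$, and the rest are vouchers. Set
\[
M_0:=(1+2\eta)a,\qquad\Gamma(t):=M_0g(t)+2I^{2/5}\e^{-rt},\qquad d:=\frac1{\varepsilon\alpha(1)},\qquad t_i:=i\kappa\quad(i\ge0).
\]
The state is $(M,\xi,A)$, starting from $(M_0,z,0)$. The labels in $(0,\xi]$ are in the reserve, $M$ is their common discounted size, and $A$ is the discounted amount of vouchers released but not yet used. The reserve, its cash part and the outstanding vouchers are
\[
Y:=M\xi,\qquad K:=M(\xi\wedge u_0),\qquad\Sigma:=A+Y-K.
\]
Notice that $K\ge\eta Y/z$. Finally, let $f_j(h)$ be the expectation of $\int_0^h\e^{-rs}J_s{\bf 1}_{\{J_s\ge2\}}\d s$ when $J$ starts from $j$ and no loan is ever monitored.

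\begin{itemize}
\item[(R1)] \emph{Releases.} If $Y>\Gamma(t_i)$ at a date $t_i$, then $\xi$ is lowered to $\Gamma(t_i)/M$. The bank is paid $\e^{rt_i}M$ times the integral of $\pi$ over the released cash labels. The account $A$ increases by $M$ times the length of the released voucher labels.

\item[(R2)] \emph{Holidays.} While $A>0$, the size $M$ is frozen, there is no liquidation, and $\d A_t=-\e^{-rt}J_t\d t$.

\item[(R3)] \emph{Monitoring.} Outside holidays, with $j=J_{t-}$,
\[
\d M_t=-M_{t-}\chi_t(\d N_t-\lambda^0_t\d t),\qquad
\chi_t:=\frac{\e^{-rt}}{\varepsilon\alpha_jY_{t-}}\ \text{ if }j\ge2,\qquad\chi_t:=1\ \text{ if }j=1.
\]
At a default, the pool is maintained with probability $\theta_t:=1\wedge\big(\e^{rt}K_{t-}(1-\chi_t)/d\big)$. If it is maintained, $M$ is further divided by $\theta_t$. Otherwise $M$ is set to $0$.

\item[(R4)] \emph{Settlement of vouchers.} Let $\zeta$ be the first time at which $\Sigma_t>0$ and $\e^{rt}\Sigma_t\ge\kappa(J_t-2)$. At $\zeta$, all remaining vouchers are released, $A$ is reset to $0$, and a final holiday begins. It ends at $\zeta+h$, or earlier if $J$ reaches $1$, where $f_{J_\zeta}(h)=\e^{r\zeta}\Sigma_\zeta$. During it $M$ is frozen, there is no liquidation, and we define $\Sigma_t:=\e^{-rt}f_{J_t}(\zeta+h-t)$.
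\end{itemize}

The recommended strategy $k^\star$ equals $J_{t-}$ during holidays and $0$ otherwise. Rule (R4) ensures that vouchers are honoured before the pool becomes too small.

\subsection{Incentives and cost}

\begin{Proposition}\label{pr:exact}
For $I$ large enough, independently of $(u_0,\pi)$, these rules define a standard contract $\Psi$. For all $v>0$ and all $k$,
\[
u_v(\Psi,k)\le M_0\bigg(v(z-u_0)+\int_0^{u_0}\big(v\vee\pi(u)\big)\d u\bigg),
\]
with equality if $k=k^\star$ and $v\le\inf\pi$.
\end{Proposition}

\begin{Proposition}\label{pr:cost}
We have $L(\Psi,k^\star)\le Ca(1+\sup\pi)$, with $C$ independent of $(u_0,\pi)$. If $\pi$ is continuous almost everywhere, then
\[
\limsup\frac{L(\Psi,k^\star)}{M_0}\le\int_0^{u_0}\pi\,\d\Phi+m\big(\Phi(z)-\Phi(u_0)\big).
\]
\end{Proposition}

To form a menu, we give every type the same priced stack and let her exchange tokens for vouchers at time $0$. She exchanges those priced below her type. By Proposition \ref{pr:exact}, no other exchange, followed by any strategy, does better.

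\section{Optimal contracts}\label{sec:opt}

\subsection{Main results}

In this section we assume $\sup_{\beta\in\Bf}R_I(\beta)^+=o(a)$.

\begin{Theorem}\label{th:value}
We have $V_I=V_I^{\rm FB}-(\Lambda+o(1))\sqrt{I\log I}$. This expansion is attained by menus of token contracts.
\end{Theorem}

Call a sequence of menus \emph{asymptotically optimal} if $a^{-1}\int L\,\d F\to\Lambda$. Exactly optimal menus, if they exist, form such a sequence.

\begin{Theorem}\label{th:shape}
Suppose that $\bl<m$.

$(i)$ The minimiser $x^\star$ defining $\Lambda$ is unique on $[\bl,m)$, up to a set which is null for both $F$ and Lebesgue measure. It satisfies $x^\star(m-)=g_0$.

$(ii)$ Outside an $F$-null set, $x^\star$ is strictly increasing and smaller than $g_0$ on $(0,m)$.

$(iii)$ Let $\Pi(y):=\int_0^m\big(g_0-y\vee x^\star(v)\big)^+\d v$. For every asymptotically optimal sequence of menus and every $t\in[0,\infty]$, we have, in $F$-measure on $\{\beta<m\}$,
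\begin{equation}\label{eq:paths}
S_\beta(t)\longrightarrow x^\star(\beta)\wedge\big(g_0-g(t)\big),\qquad
P_\beta(t)\longrightarrow\Pi\big(x^\star(\beta)+g(t)\big).
\end{equation}
\end{Theorem}

\subsection{Description of the optimal menu}

By \eqref{eq:paths}, types below $m$ begin on a common path, on which they receive no pay and are rewarded by tolerated shirking. Type $\beta$ leaves this path when her cumulative shirking reaches $x^\star(\beta)$. From then on she monitors and is paid. Better banks leave earlier.

Let $\beta<v<m$ with $x^\star(\beta)<x^\star(v)$, and let $t$ solve $g(t)=x^\star(v)-x^\star(\beta)$. Suppose that type $v$ imitates type $\beta$ until $t$ and then deviates as in Proposition \ref{pr:dev}. In the limit she earns $\Pi(x^\star(v))+vx^\star(v)$, which is her truthful utility. The pay withheld from type $\beta$ is thus dictated first by the worst types, then by better and better ones.

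For a known type, $\Lambda=(\beta\wedge m)\Phi(g_0)$. If $\Phi$ were linear, a step function would solve \eqref{eq:intro}, as with a posted price. Separation is caused by $\Phi'(0+)=\infty$: a small difference in shirking today saves the investor from deferring pay far into the future.

\subsection{Two explicit solutions}

Without contagion, that is for constant $\alpha$, we have
\[
g_0=\frac1{\varepsilon\sqrt{\alpha(2r+\alpha)}},\qquad
\Phi(y)=\frac{g_0}\gamma\Big(\frac y{g_0}\Big)^\gamma\ \text{ on }[0,g_0],\qquad\gamma:=\frac\alpha{2r+\alpha}.
\]

\paragraph{A good and a bad bank.} Let $\beta_g<\beta_b<m$ have probabilities $p_g,p_b>0$, and allow contagion. Given $y=x(\beta_b)$, it is best to take $x=0$ up to $\beta_g$, $x=y$ on $(\beta_g,\beta_b]$, and $x=g_0$ above. So $y$ maximises $c_1\Phi(y)+c_2\Phi(g_0-y)$, where $c_1:=p_g(\beta_b-\beta_g)$ and $c_2:=p_b(m-\beta_b)$. Hence $y=g(T_g)$, where $(T_g,T_b)$ is the unique solution of
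\[
g(T_g)+g(T_b)=g_0,\qquad c_1\e^{rT_g}=c_2\e^{rT_b}.
\]
In the limit the bad bank is unpaid until $T_b$ and does all her shirking before that date. The good bank does not shirk. Her normalised discounted pay outstanding at $t$ is $\beta_gg(t)+(\beta_b-\beta_g)(g(t)-y)^+$, which coincides with its value under complete information from $T_g$ on. Without contagion,
\[
\Lambda=\frac{g_0}\gamma\Big(\beta_b+c_2-\big(c_1^{1/(1-\gamma)}+c_2^{1/(1-\gamma)}\big)^{1-\gamma}\Big).
\]

\paragraph{Uniformly distributed types.} Let $\alpha$ be constant and $F$ uniform on $[\bl,m]$. If $\nu$ is the law of $x(\beta)/g_0$, the double integral in \eqref{eq:intro} equals
\[
\frac{g_0(m-\bl)}{2\gamma}\iint|y-y'|^\gamma\nu(\d y)\nu(\d y').
\]
This energy is concave on probability measures on $[0,1]$, by Schoenberg \cite{Sch}. If $Z$ has the Beta law with both parameters equal to $(1-\gamma)/2=r/(2r+\alpha)$, then $y\mapsto\E|y-Z|^\gamma$ is constant on $[0,1]$, by P\'olya and Szeg\H o \cite{PS}. The first variation therefore vanishes at the law of $Z$, which is the maximiser. Thus $x^\star(\beta)/g_0$ is the quantile of $Z$ of order $(\beta-\bl)/(m-\bl)$, and
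\[
\Lambda=\frac{g_0}\gamma\Big(m-\frac{m-\bl}2\,\E[Z^\gamma]\Big).
\]

\section{Extension: large reservation utilities}\label{sec:ext}

In \cite[Section 6.1]{HPZ}, the bank's outside option is to keep the pool. If $\alpha$ is constant and $\bu\le m\alpha/(r+\alpha)$, every type would then monitor and earn $\mu I/(r+\alpha)$. The next result covers this case. Write $\widetilde\Phi(y):=\Phi(y)-y$.

\begin{Theorem}\label{th:ext}
Suppose that $\bu<m$, that $R_I$ does not depend on the type, and that $R_I/a\to\infty$. Then $V_I=V_I^{\rm FB}-R_I-(\widetilde\Lambda+o(1))\sqrt{I\log I}$. Here $\widetilde\Lambda$ is the infimum of $\int\tilde\ell_x\,\d F$ over non-decreasing $x:[\bl,\bu]\to[0,\infty)$, with
\[
\tilde\ell_x(\beta):=(m-\beta)x(\beta)+\int_{\bl}^\beta x(v)\d v+\bu\,\widetilde\Phi(g_0)-\int_\beta^{\bu}\widetilde\Phi\big(x(v)-x(\beta)\big)\d v.
\]
\end{Theorem}

The first two terms are the surplus loss and the information rent of static screening. The last two are the cost of deferring pay.

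\appendix

\section{Proofs for the lower bound}

We first record a law of large numbers. Let $\Theta(y):=\int_y^1\d u/(u\alpha(u))$, which is the inverse of $n$, and let $\sigma:=\inf\{t:J_t\le j_\star\}$.

\begin{Lemma}\label{le:fluid}
For large $I$ and every $k$, with $\P^k$-probability at least $1-CI^{-3/4}\log^2I$,
\begin{equation}\label{eq:fluid}
\bigg|\Theta(J_t/I)-t-\varepsilon\int_0^t\frac{k_s}{J_s}\d s\bigg|\le\kappa\quad\text{for all }t\le\sigma.
\end{equation}
\end{Lemma}

\begin{proof}
The process $\sum_{j>J_t}(j\alpha_j)^{-1}-t-\varepsilon\int_0^tk_s/J_s\,\d s$, stopped at $\sigma$, is a $\P^k$-martingale. Its quadratic variation is at most $\sum_{j>j_\star}(j\alpha_j)^{-2}\le C/j_\star$. Since $\alpha$ is Lipschitz, the first sum differs from $\Theta(J_t/I)$ by at most $C/j_\star\le\kappa/2$. Apply Doob's inequality at level $\kappa/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:dev}]
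Fix $t<T$ and $c\in(0,1)$. On $(t,T]$ let $\varphi(s):=c\,\e^{-rs}q(n(s))/g(t)$, so that
\[
\int_t^T\e^{-rs}\varphi(s)\d s=c\,\frac{g(t)^2-g(T)^2}{g(t)},\qquad\int_t^T\frac{\varphi(s)^2}{q(n(s))}\d s\le c^2.
\]
Let $\vartheta:=T\wedge\tau\wedge\inf\{s:|J_s/I-n(s)|>\sqrt\kappa\}$. For large $I$, we have $J\ge In(T)/2$ on $[0,\vartheta]$. We may therefore define a strategy by $\tilde k_s:=k_s\vee\lfloor a\varphi(s)\rfloor$ on $(t,\vartheta]$ and $\tilde k_s:=k_s$ elsewhere. All estimates below are uniform over contracts and strategies satisfying \eqref{eq:eff}.

\medskip\noindent{\bf Step 1: $\{\vartheta<T\}$ is rare under $\P^k$.}
Suppose that \eqref{eq:fluid} holds and $\int_0^\tau k_s\d s\le\kappa I$. Since $\vartheta<\sigma$ and $n$ is Lipschitz, $|J_s/I-n(s)|\le C\kappa<\sqrt\kappa$ on $[0,\vartheta]$. Then $\vartheta<T$ forces $\vartheta=\tau$, and so $J_\tau\ge In(T)/2$. Lemma \ref{le:fluid} and Markov's inequality give
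\[
\P^k[\vartheta<T]\le CI^{-1/2}(\log I)^{3/2}.
\]

\noindent{\bf Step 2: it remains rare under $\P^{\tilde k}$.}
Write $\lambda,\tilde\lambda$ for the two intensities and $Z:=\d\P^{\tilde k}/\d\P^k$. Then
\[
\log Z=\int_t^T\log\frac{\tilde\lambda_s}{\lambda_s}(\d N_s-\tilde\lambda_s\d s)+\int_t^T\Big(\tilde\lambda_s\log\frac{\tilde\lambda_s}{\lambda_s}-\tilde\lambda_s+\lambda_s\Big)\d s,
\]
where the integrands vanish outside $(t,\vartheta]$. On this interval $\lambda\le\tilde\lambda\le(1+\varepsilon)\lambda$, and
\[
\frac{(\tilde\lambda_s-\lambda_s)^2}{\lambda_s}\le\frac{a^2\varphi(s)^2}{Iq(J_{s-}/I)}=(1+o(1))\frac{\varphi(s)^2}{q(n(s))}\log I.
\]
Since $y\log y-y+1\le(y-1)^2/2$ for $y\ge1$, the second integral is at most $(c^2/2+o(1))\log I$. Under $\P^{\tilde k}$ the first is centred, with variance $O(\log I)$. As $c^2<c$, Chebyshev's inequality gives $\P^{\tilde k}[Z>I^{c/2}]\to0$. Therefore
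\[
\P^{\tilde k}[\vartheta<T]\le I^{c/2}\P^k[\vartheta<T]+o(1)\longrightarrow0.
\]

\noindent{\bf Step 3: conclusion.}
The expected discounted shirking after $t$ is at least $\P^{\tilde k}[\vartheta=T]\int_t^T\e^{-rs}\lfloor a\varphi(s)\rfloor\d s$. Letting $c\uparrow1$ and $T\to\infty$ proves the claim for fixed $t$. A strategy constructed for $t'\ge t$ also agrees with $k$ on $[0,t]$. Since $g$ is uniformly continuous and vanishes at infinity, finite grids of dates give uniformity in $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:env}]
We have $W(v)=W(b)-\int_v^bw$ and $Q_b(\infty)=W(\beta)+(b-\beta)w(\beta)$, which gives \eqref{eq:Qinf}. The deviation in Proposition \ref{pr:dev} does not change the law up to $t$, and later payments are non-negative. Hence $P_\beta(t)+v(S_\beta(t)+g_I(t))\le W(v)$, that is,
\[
Q_b(t)\le W(b)-bg_I(t)-\int_v^b\big(w(v')-S_\beta(t)-g_I(t)\big)\d v'.
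\]
Since $w$ is non-decreasing, minimising over $v\in[\beta,b]$ gives \eqref{eq:Qt}. Subtract this from \eqref{eq:Qinf}, and use $S_\beta(t)\le w(\beta)$ and $g_I\le g$, to obtain \eqref{eq:Qtail}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
Since $W(v)/v$ is non-increasing, $0\le w\le W'(m+)\le z_I$ on $(0,m)$. So $x_I\in\Xc$. We may assume $L(\beta)\le(m\Phi(g_0)+1)a$, as the claim is trivial otherwise. Then \eqref{eq:eff} holds with a fixed $C_0$. Write $Q_m=P_\beta+mS_\beta$. By \eqref{eq:loss} and Fubini's theorem,
\begin{equation}\label{eq:Fub}
\frac{L(\beta)}a\ge\int_{[0,\infty)}\e^{rt}\d Q_m(t)=Q_m(\infty)+r\int_0^\infty\e^{rt}\big(Q_m(\infty)-Q_m(t)\big)\d t.
\end{equation}
Note also that $\int_0^\infty\e^{rt}(g-g_I)(t)\d t\to0$ by dominated convergence.

If $\beta\ge m$, Lemma \ref{le:env} with $b=\beta$ gives $Q_\beta(\infty)-Q_\beta(t)\ge\beta g_I(t)$. The increments of $Q_m$ are at least $m/\beta$ times those of $Q_\beta$. So $L(\beta)/a\ge m\Phi(g_0)-o(1)$, as required.

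If $\beta<m$, take $b=m$. Inequality \eqref{eq:Qt} at $t=0$ gives $W(m)\ge mg_I(0)$, hence $W(m)\ge mz_I-o(1)$. Inserting \eqref{eq:Qinf} and \eqref{eq:Qtail} into \eqref{eq:Fub}, we obtain
\[
\frac{L(\beta)}a\ge m(z_I-g_0)+m\Phi(g_0)-\int_\beta^m\Phi\big(w(v)-w(\beta)\big)\d v-o(1).
\]
By \eqref{eq:Phi}, for $y\in[0,1]$ the map $z\mapsto\Phi(zy)$ has derivative at most $1$ on $[g_0,\infty)$. The integrand is therefore at most $\Phi(x_I(v)-x_I(\beta))+z_I-g_0$, and the result follows.
\end{proof}

\section{Proofs for the token contracts}

\begin{proof}[Proof of Proposition \ref{pr:exact}]
{\bf Step 1: the contract is well defined.}
We claim that $K_t\ge d\e^{-rt}$ before liquidation. After a release under (R1), $K\ge\eta\Gamma(t_i)/z$, which suffices for large $I$. Rule (R4) leaves $K$ unchanged. Between defaults and releases $K$ does not decrease, and the lottery in (R3) restores the bound after a default. It follows that $\chi\le1$ and that $M$ has no upward jumps.

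Before $\zeta$, $\Sigma_t>0$ implies $\e^{rt}\Sigma_t<\kappa(J_t-2)$. This holds at time $0$ for large $I$, and $\Sigma$ has no upward jumps. Hence $J_\zeta\ge2$ and $\e^{r\zeta}\Sigma_\zeta\le\kappa(J_\zeta-1)$. While $J\ge2$, the intensity is at most $C(J-1)$. Thus
\[
f_j(2\kappa)\ge(j-1)\int_0^{2\kappa}\e^{-Cs}\d s\ge\kappa(j-1),
\]
so the length $h$ in (R4) exists and $h\le2\kappa$. In particular, the last default never occurs during a holiday, and $\Sigma_\tau=M_\tau=0$.

For fixed $I$, the reserve $Y$ is bounded. Indeed, it is at most $\Gamma(0)$ after each $t_i$, and it grows at rate at most $I/\varepsilon+\alpha(0)Y$. Total discounted pay is thus bounded by a multiple of $1+\tau^I$, which has exponential moments. Payments occur at deterministic dates, at which there is almost surely no default, so $D$ is predictable. The contract is standard.

\medskip\noindent{\bf Step 2: a supermartingale.}
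Put
\[
U_t:=v\Sigma_t+M_t\int_0^{\xi_t\wedge u_0}\big(v\vee\pi(u)\big)\d u,\qquad
G_t:=U_t+\int_{[0,t]}\e^{-rs}(\d D_s+vk_s\d s),\quad t\le\tau.
\]
Then $G_{0-}$ is the bound in the statement. At a release $G$ does not increase, and it is unchanged if $v\le\inf\pi$. In an ordinary holiday its drift is $v\e^{-rt}(k_t-J_t)\le0$.

In the final holiday, with $j=J_{t-}$, Kolmogorov's backward equation shows that the $\P^k$-drift of $G$ is
\[
v\e^{-rt}(k_t-j)\big(1-\varepsilon\alpha_j(f_j-f_{j-1})(\zeta+h-t)\big).
\]
Split $f_j$ at the first default and use that $f_{j-1}$ is non-decreasing. This gives $f_j\le f_{j-1}+1/(\alpha_j(1+\varepsilon))$, so the drift is non-positive.

In a monitoring phase, $U$ is proportional to $M$ between releases, and the lottery preserves its mean. The drift of $G$ is $k_t(v\e^{-rt}-\varepsilon\alpha_j\chi_tU_{t-})$. It is non-positive, because $U\ge vY$ and $\varepsilon\alpha_j\chi_tY_{t-}\ge\e^{-rt}$. For $j=1$ the latter follows from Step 1.

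So $G$ is a non-negative $\P^k$-supermartingale with $U_\tau=0$, which proves the inequality. If $k=k^\star$ and $v\le\inf\pi$, all the drifts vanish. Then $G$ is a local martingale dominated by a multiple of $1+\tau^I$, and equality holds.
\end{proof}

We shall use Freedman's inequality in the form of \cite[Lemma 2.1]{vdG}. If $X$ is a locally square-integrable martingale with $X_0=0$ and $|\Delta X|\le b$, then
\begin{equation}\label{eq:Freedman}
\P\Big[\sup_t|X_t|>y,\ \langle X\rangle_\infty\le V\Big]\le2\exp\Big(-\frac{y^2}{2(V+by)}\Big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{pr:cost}]
We work under $\P^{k^\star}$. Constants may depend on $\eta$ and $z$, but not on $(u_0,\pi)$. Define the martingale
\[
X_t:=\int_0^{t\wedge\tau}{\bf 1}_{\{k^\star_s=0,\ J_{s-}\ge2\}}\frac{\e^{-rs}}{\varepsilon\alpha_{J_{s-}}}(\d N_s-\lambda^0_s\d s).
\]
It satisfies $\d\langle X\rangle_s\le I\e^{-2rs}q(J_s/I)\d s$. Apart from releases and lotteries, $\d Y=-\d X$ as long as $J_{t-}\ge2$.

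\medskip\noindent{\bf Step 1: a likely event.}
Let $\Omega_I$ be the event on which \eqref{eq:fluid} holds, $\tau^I\le\log^2I$, and
\begin{align}
\sup_{t\ge t_i}|X_t-X_{t_i}|&\le\Gamma(t_i)-I^{2/5}\e^{-rt_i}&&\text{for all }t_i\le\log^2I,\label{eq:o1}\\
\sup_{t\ge\zeta}|X_t-X_\zeta|&\le I^{0.39}\e^{-r\zeta}&&\text{if }\zeta<\infty\text{ and }J_\zeta\le j_\star.\label{eq:o2}
\end{align}
We claim that $\P[\Omega_I^c]=o(I^{-1/2})$. The first two conditions are covered by Lemma \ref{le:fluid} and by $\E J_t\le I\e^{-\alpha(1)t}$.

Under \eqref{eq:fluid}, for $s<\sigma$ we have $q(J_s/I)\le q(n((s-\kappa)^+))\le(1+C\kappa)q(n(s))$. For $s\ge\sigma$ we have $J_s\le j_\star$. Hence, with $C\ge1$,
\[
\langle X\rangle_\infty-\langle X\rangle_{t_i}\le V_i:=(1+C\kappa)Ig(t_i)^2+CI^{3/4}\e^{-2rt_i}.
\]
Apply \eqref{eq:Freedman} with $b=d\e^{-rt_i}$ and $y=(1+\eta)\sqrt{V_i\log I}$. Uniformly in $i$, we have $by/V_i\to0$, and $y$ is eventually smaller than the right-hand side of \eqref{eq:o1}. Each of the $O(\log^3I)$ dates thus contributes at most $2I^{-1/2-\eta}$.

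For \eqref{eq:o2}, apply \eqref{eq:Freedman} to $\e^{r\zeta}(X_{t\vee\zeta}-X_\zeta)$ on $\{\zeta<\infty,\ J_\zeta\le j_\star\}$, with $b=d$ and $V=Cj_\star$. The resulting bound is $2\exp(-I^{0.03}/C)$. The claim follows.

\medskip\noindent{\bf Step 2: liquidation.}
Work on $\Omega_I$, up to the first default at which $\theta<1$. We first show that $\zeta$ cannot occur while $J>j_\star$. By \eqref{eq:o1}, on $[t_i,t_{i+1}]$ we then have $Y\le2\Gamma(t_i)\le Ca\e^{-rt_i}$. So the amount added to $A$ at $t_i$ is at most $Ca\e^{-rt_i}$. A holiday lasting until $t_{i+1}$ would use at least $\kappa j_\star\e^{-rt_{i+1}}$, which is much larger. By induction, $A$ is exhausted before each new date, and $\e^{rt}\Sigma_t\le Ca<\kappa(J_t-2)$. Thus \eqref{eq:o2} applies whenever $\zeta$ occurs.

Next we bound $Y$ from below while $J_{t-}\ge2$, including at a default just before the lottery. There is a release at $t_0=0$, since $M_0z>\Gamma(0)$. If the latest release took place at $t_i$, then \eqref{eq:o1} gives $Y_t\ge I^{2/5}\e^{-rt}$. Settlement at $\zeta$ leaves at least a fraction $\eta/z$ of the reserve. If it is the latest release, \eqref{eq:o2} gives $Y_t\ge(\eta/2z)I^{2/5}\e^{-rt}$. In both cases $K_t\ge\eta Y_t/z>d\e^{-rt}$.

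Hence $\theta=1$ at every default but the last, and $J_\tau=0$ on $\Omega_I$. The liquidation term in \eqref{eq:loss} is at most $CI\,\P[\Omega_I^c]=o(a)$.

\medskip\noindent{\bf Step 3: pay and shirking.}
Let $T_u\le\infty$ be the release time of label $u$. Define a measure on $(0,z]$ by
\[
\nu_I(\d u):=M_0^{-1}\E\big[\e^{rT_u}M_{T_u}{\bf 1}_{\{T_u<\infty\}}\big]\d u.
\]
Then $\E D_\tau=M_0\int_0^{u_0}\pi\,\d\nu_I$. During an ordinary holiday, $\e^{rt}A_t$ has drift $r\e^{rt}A_t-J_t\le-(1-r\kappa)k^\star_t$. The conditional expected shirking in the final holiday is at most $\e^{2r\kappa}\e^{r\zeta}\Sigma_\zeta$. Adding the two contributions,
\[
\E\int_0^\tau k^\star_s\d s\le(1+C\kappa)M_0\,\nu_I((u_0,z]).
\]
It remains to show that $\nu_I((0,z])\le C$ and that $\nu_I((0,u])\to\Phi(u)$ for all $u\le z$. For then $\nu_I$ converges weakly to the absolutely continuous measure $\d\Phi$, and both assertions follow.

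\medskip\noindent{\bf Step 4: release times.}
Let $Y^u:=M(u\wedge\xi)$. The process $Y^u_t+\int_0^uM_{T_y}{\bf 1}_{\{T_y\le t\}}\d y$ is a martingale starting from $M_0u$, dominated by a multiple of $1+\tau^I$, and $Y^u_\tau=0$. By Fubini's theorem,
\[
\nu_I((0,u])=u+\frac r{M_0}\int_0^\infty\e^{rt}\,\E Y^u_t\,\d t.
\]
Both $Y^u$ and $Y$ are supermartingales. So for $t\in[t_i,t_{i+1})$,
\[
\E Y^u_t\le(M_0u)\wedge\E Y_{t_i}\le M_0\big(u\wedge g(t_i)\big)+2I^{2/5}\e^{-rt_i}\P[\tau>t_i].
\]
Since $\E\tau\le C\log I$, this gives $\nu_I((0,z])\le C$ and $\limsup\nu_I((0,u])\le\Phi(u)$.

For the converse, fix $t$. On $\Omega_I$, \eqref{eq:fluid} implies $\sigma>t$ for large $I$. By Step 2, no lottery or settlement then occurs on $[0,t]$. If $\xi_t\ge u$, then $Y^u_t=M_0u-\int_0^t(1\wedge(u/\xi_{s-}))\d X_s$. If $\xi_t<u$, then $Y^u_t=Y_t\ge\Gamma(t)-2\sup|X|$. As $\langle X\rangle_\infty\le CI$, both error terms are $O(\sqrt I)=o(a)$ in $L^2$. Hence $\liminf\E Y^u_t/M_0\ge u\wedge g(t)$, and Fatou's lemma completes the proof.
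\end{proof}

\section{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{th:value}]
Integrating Proposition \ref{pr:lower} gives $V_I^{\rm FB}-V_I\ge(\Lambda-o(1))a$.

For the converse, let $x\in\Xc$ be a minimiser. For $y\in(0,g_0]$ put $x^{-1}(y):=\inf\{v>0:x(v)\ge y\}\le m$. Note that $x^{-1}(y)\le\beta$ if $y\le x(\beta)$, and $x^{-1}(y)\ge\beta$ if $y>x(\beta)$. Fix $\eta$ and take $z=g_0+\eta$. Offer type $\beta$ the token contract with
\[
u_0:=z-x(\beta),\qquad\pi:=\bu\ \text{ on }(0,\eta],\qquad\pi(u):=x^{-1}\big(x(\beta)+u-\eta\big)\ \text{ on }(\eta,u_0].
\]
This construction is Borel in $\beta$, and $\pi\ge\beta$. By Proposition \ref{pr:exact}, a type $v\in\Bf$ who takes this contract earns at most
\[
M_0\bigg(\eta\bu+vx(\beta)+\int_{x(\beta)}^{g_0}\big(v\vee x^{-1}(y)\big)\d y\bigg)
\le M_0\bigg(\eta\bu+\int_0^{g_0}\big(v\vee x^{-1}(y)\big)\d y\bigg).
\]
She earns exactly the right-hand side by taking her own contract and following $k^\star$. So \eqref{eq:IC} holds. Her utility is at least $M_0\bl g_0$, which exceeds $R_I(v)$ for large $I$.

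For $u\in(0,g_0]$, let $c_\beta(u):=x^{-1}(x(\beta)+u)$ if $u\le g_0-x(\beta)$, and $c_\beta(u):=m$ otherwise. Since $\Phi'$ is non-increasing, Proposition \ref{pr:cost} gives
\[
\limsup L(\beta)/M_0\le\bu\,\Phi(\eta)+\int_0^{g_0}c_\beta\,\d\Phi.
\]
For almost every $v<m$, the set $\{c_\beta\le v\}$ is an initial interval of length $(x(v)-x(\beta))^+$. Therefore
\begin{equation}\label{eq:cake}
\int_0^{g_0}c_\beta\,\d\Phi=\int_0^m\Big(\Phi(g_0)-\Phi\big((x(v)-x(\beta))^+\big)\Big)\d v=\ell_x(\beta).
\end{equation}
The uniform bound in Proposition \ref{pr:cost} allows us to integrate in $\beta$. We obtain $\limsup a^{-1}\int L\,\d F\le(1+2\eta)(\Lambda+\bu\,\Phi(\eta))$. Letting $\eta\downarrow0$ along a diagonal sequence concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shape}]
Let $\Ec(x)$ be the double integral in \eqref{eq:intro}, and let $x$ maximise it. A step function with its jump in $(\bl,m)$ shows that $\Ec(x)>0$.

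\medskip\noindent$(i)$ Let $y_0$ be the $F$-essential infimum of $x$, and let $y_1:=x(m-)$. Since $\Ec(x)>0$, we have $y_0<y_1$. Replacing $x$ on $(0,m)$ by $g_0(x-y_0)^+/(y_1-y_0)$ strictly increases $\Ec$, unless $y_0=0$ and $y_1=g_0$. So these equalities hold.

Let $\tilde x$ be another maximiser. By strict concavity of $\Phi$, for $F$-almost every $\beta<m$ we have $(x-\tilde x)(v)=(x-\tilde x)(\beta)$ for almost every $v\in(\beta,m)$. These intervals overlap and cover $(\bl,m)$. So $x-\tilde x$ equals a single constant on $[\bl,m)$, almost everywhere for both measures. The constant is $0$, because both essential infima vanish.

\medskip\noindent$(ii)$ Suppose that $x(\beta_1)=x(\beta_2)$ for some $\beta_1<\beta_2\le m$ with $F([\beta_1,\beta_2))>0$. Choose $\beta_3\in[\beta_1,\beta_2)$ with $F([\beta_1,\beta_3])>0$. For $h\in(0,1)$ put $x_h:=(1-h)x+hg_0{\bf 1}_{(\beta_3,\infty)}\in\Xc$. Since $\Phi((1-h)y)\ge(1-h)\Phi(y)$,
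\[
\Ec(x_h)\ge(1-h)\Ec(x)+F([\beta_1,\beta_3])(\beta_2-\beta_3)\Phi(hg_0).
\]
As $\Phi'(0+)=\infty$, this exceeds $\Ec(x)$ for small $h$, a contradiction. So every non-degenerate level interval of $x$ in $(0,m]$ is $F$-null once its right endpoint is removed. There are countably many such intervals, and $x(m)=g_0$. This proves $(ii)$.

\medskip\noindent$(iii)$ It suffices to show that every subsequence has a further subsequence along which \eqref{eq:paths} holds for $F$-almost every $\beta<m$. By Proposition \ref{pr:lower}, $z_I\to g_0$, $\int\ell_{x_I}\d F\to\Lambda$, and $L/a-\ell_{x_I}\to0$ in $L^1(F)$. By Helly's theorem we may assume that $x_I$ converges pointwise to a minimiser $x$, and that $L(\beta)/a\to\ell_x(\beta)$ for $F$-almost every $\beta$. By $(i)$, we may use $x$ in place of $x^\star$.

Fix such a $\beta<m$. Then \eqref{eq:eff} holds for large $I$, so $mg_I(0)\le W(m)\le mz_I$ and $W(m)\to mg_0$. The functions $P_\beta$ and $S_\beta$ are non-decreasing and uniformly bounded. Let $(P,S)$ be any pointwise limit point on $[0,\infty]$, and put $Q:=P+mS$. Then $S(\infty)=x(\beta)$, and $P(\infty)=\Pi(x(\beta))$ by \eqref{eq:Qinf}. By \eqref{eq:Qt},
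\begin{align}
Q(t)&\le m(g_0-g(t))-\int_\beta^m\big(x(v)-S(t)-g(t)\big)^+\d v\notag\\
&\le m(g_0-g(t))-\int_\beta^m\big(x(v)-x(\beta)-g(t)\big)^+\d v=:Q^\star(t).\label{eq:two}
\end{align}
Fatou's lemma in \eqref{eq:Fub}, together with the definition of $\Phi$, gives
\[
Q(\infty)+r\int_0^\infty\e^{rt}\big(Q(\infty)-Q(t)\big)\d t\le\ell_x(\beta)=Q(\infty)+r\int_0^\infty\e^{rt}\big(Q(\infty)-Q^\star(t)\big)\d t.
\]
So both inequalities in \eqref{eq:two} are equalities for almost every $t$.

Since $x(m-)=g_0$, the map $y\mapsto\int_\beta^m(x(v)-y)^+\d v$ is strictly decreasing on $[0,g_0]$. If $x(\beta)+g(t)<g_0$, equality therefore forces $S(t)=x(\beta)$, and then $P(t)=\Pi(x(\beta)+g(t))$. Otherwise it forces $S(t)\ge g_0-g(t)$ and $Q(t)=m(g_0-g(t))$, so that $P(t)=0$ and $S(t)=g_0-g(t)$.

Thus $(P,S)$ agrees almost everywhere with the limits in \eqref{eq:paths}. These limits are continuous and vanish at $0$, so by monotonicity the agreement holds everywhere. The limit point being unique, \eqref{eq:paths} follows.
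\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ext}]
{\bf Step 1: construction.}
Fix $x$ and $\eta$. Take $z:=x(\bu)+g_0+\eta$, and put $x^{-1}(y):=\bu\wedge\inf\{v\in[\bl,\bu]:x(v)\ge y\}$ for $y\in(0,z]$. Offer type $\beta$ the token contract with $u_0:=z-x(\beta)$ and $\pi(u):=x^{-1}(x(\beta)+u)$. As in the proof of Theorem \ref{th:value}, this is a menu, in which type $\beta$ earns $M_0\omega(\beta)$, where
\[
\omega(\beta):=\int_0^z\big(\beta\vee x^{-1}(y)\big)\d y=\omega(\bl)+\int_{\bl}^\beta x(v)\d v.
\]
Add to every contract the initial payment $R_I-M_0\omega(\bl)$, which is positive for large $I$. All types then participate. Since $u_0\ge g_0$, Proposition \ref{pr:cost} gives
\[
\limsup\frac{L(\beta)-R_I}{M_0}\le\big(\omega(\beta)-\beta x(\beta)\big)+\int_0^{g_0}\pi\,\d\widetilde\Phi+mx(\beta)-\omega(\bl)=\tilde\ell_x(\beta),
\]
where the integral is computed as in \eqref{eq:cake}. Integrate in $\beta$, let $\eta\downarrow0$, and take the infimum over $x$.

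\medskip\noindent{\bf Step 2: lower bound.}
Consider a menu satisfying the participation constraints and $\int(L-R_I)\d F\le(\widetilde\Lambda+1)a$. For each type, $\E D_\tau\ge R_I-\bu\,\E\int_0^\tau k_s\d s$. Hence
\[
L(\beta)-R_I\ge(m-\bu)\,\E\int_0^\tau k_s\d s+\frac\mu{\alpha(0)}\E J_\tau\ge0.
\]
By Markov's inequality, \eqref{eq:eff} holds outside a set of types of measure at most $C/C_0$. For every type,
\[
Q_m(\infty)=W(\beta)+(m-\beta)w(\beta)\ge\frac{R_I}a+\int_{\bl}^\beta w(v)\d v+(m-\beta)w(\beta).
\]
The increments of $Q_m$ dominate those of $Q_{\bu}$. For types satisfying \eqref{eq:eff}, inequality \eqref{eq:Fub} and inequality \eqref{eq:Qtail} with $b=\bu$ thus give $(L(\beta)-R_I)/a\ge\tilde\ell_w(\beta)-o(1)$, uniformly. For the other types, $(L(\beta)-R_I)/a\ge\tilde\ell_w(\beta)-\bu\,\widetilde\Phi(g_0)$. It follows that $a^{-1}\int(L-R_I)\d F\ge\widetilde\Lambda-C/C_0-o(1)$, and it remains to let $C_0\to\infty$.
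\end{proof}

\end{document}
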